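# Self-excited weaving in 3-D adaptive line-of-sight (ALOS) guidance and the damping that prevents it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3-D adaptive line-of-sight (ALOS) guidance law has been reported to be uniformly semi-globally exponentially stable (USGES) for all positive gains, by treating its horizontal and vertical loops as a cascade. However, the vertical loop sets the speed over ground of the horizontal loop. We ask whether the two loops can excite each other when the path is straight, the autopilots are perfect, and the speed and crab angles are constant. On every inclined line they can. For any adaptive gains and vertical look-ahead distance, the region of attraction within the operating region is a tube of radius of order $\Delta_h^{-1/2}$ as the horizontal look-ahead distance $\Delta_h$ grows. Solutions that start farther out weave about the path forever. We recover USGES for the unmodified law on level lines, and on inclined lines under explicit gain and slope bounds. For a small projection bound $M$ with a thin boundary layer, and crab angles a fixed fraction inside it, the horizontal damping ratio needed to tolerate every vertical tuning is asymptotic to $\frac14(M-|\alpha_c|)\tan|\pi_v|$. Here $\alpha_c$ is the vertical crab angle and $\pi_v$ is the path elevation. All results assume projection bounds that keep the operating region away from vertical flight.

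## 1 Introduction

Integral and adaptive line-of-sight laws compensate for drift by integrating the track error. For the integral laws, stability is proved under explicit gain bounds (Børhaug et al., 2008; Caharija et al., 2016). The ALOS law of Fossen (2023) was extended to 3-D by Fossen and Aguiar (2024), and a fixed-time variant is given by Yang et al. (2026).

Coates and Fossen (2025) rewrote the 3-D closed loop in spherical amplitude–phase form. Their Theorem 1 asserts USGES for all positive gains and look-ahead distances. The proof treats the speed over ground $U_h$ as a function of time, so that the horizontal loop drives the vertical loop and receives nothing back. Their own identity $U_h=U\cos\gamma$ shows that there is a return path, since the flight-path angle $\gamma$ is set by the vertical loop. To our knowledge, the effect of this feedback has not been studied.

We study it on straight lines at constant speed, under Assumptions 1–3 below. The contributions are: (1) a proof that on every inclined line the feedback sustains oscillations when the horizontal damping is weak, with the asymptotically exact amplitude that triggers them, so that the all-gains assertion is false; (2) a replacement USGES theorem with explicit gain and slope bounds; and (3) the critical horizontal damping ratio, with its sharp constant, for small projection bounds and a thin projection layer. The mechanism is a form of autoparametric excitation (Tondl et al., 2000), and we analyze it with normal forms and averaging (Guckenheimer and Holmes, 1983).

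Section 2 gives the model and Section 3 derives an amplitude equation. Sections 4–6 prove the three results, and Section 7 concludes.

## 2 Kinematic preliminaries

Consider a straight path with azimuth $\pi_h$ and elevation $\pi_v$. By vertical reflection we may take $0\le\pi_v<\pi/2$. Write $s=\sin\pi_v$, $c=\cos\pi_v$ and $T=\tan\pi_v$. The vehicle has speed $U$, yaw $\psi$, pitch $\theta$ and crab angles $\alpha_c,\beta_c$. With $\gamma=\theta-\alpha_c$ and $\mu=\psi+\beta_c-\pi_h$, the cross- and vertical-track errors satisfy (Coates and Fossen, 2025)

$$\dot y=U\cos\gamma\sin\mu,\qquad \dot z=U(s\cos\gamma\cos\mu-c\sin\gamma).\tag{1}$$

Let $Y=y/\Delta_h$ and $Z=z/\Delta_v$. The ALOS law, with $k_h,k_v,\Delta_h,\Delta_v>0$, is

$$\begin{aligned}\psi_d&=\pi_h-\hat\beta_c-\arctan Y,&\dot{\hat\beta}_c&=k_h\operatorname{Proj}(\hat\beta_c,y)/\sqrt{1+Y^2},\\ \theta_d&=\pi_v+\hat\alpha_c+\arctan Z,&\dot{\hat\alpha}_c&=k_v\operatorname{Proj}(\hat\alpha_c,z)/\sqrt{1+Z^2}.\end{aligned}\tag{2}$$

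The projection has bounds $0<M<\hat M$ and is given by $\operatorname{Proj}(u,v)=\vartheta v$. Here $\vartheta=\max\{0,(\hat M^2-u^2)/(\hat M^2-M^2)\}$ if $|u|>M$ and $uv>0$, and $\vartheta=1$ otherwise. This operator is locally Lipschitz. The estimates start in $[-\hat M,\hat M]$ and therefore remain there.

**Assumption 1.** The autopilots are perfect: $\psi=\psi_d$ and $\theta=\theta_d$.

**Assumption 2.** The speed $U>0$ and the crab angles are constant, with $|\alpha_c|,|\beta_c|<M$.

**Assumption 3.** A number $L>\hat M+\max\{|\alpha_c|,|\beta_c|\}$ is given with $\bar\gamma:=\pi_v+2L<\pi/2$.

Thus $L$ bounds the estimation errors $a=\alpha_c-\hat\alpha_c$ and $b=\beta_c-\hat\beta_c$. In closed loop,

$$\mu=b-\arctan Y,\qquad \gamma=\pi_v-\nu,\qquad \nu:=a-\arctan Z.$$

The projection factors $\vartheta_v,\vartheta_h\in[0,1]$ of the two loops satisfy

$$\begin{aligned}\vartheta_v<1&\ \Rightarrow\ az<0\ \text{ and }\ |a|>M-|\alpha_c|,\\ \vartheta_h<1&\ \Rightarrow\ by<0\ \text{ and }\ |b|>M-|\beta_c|.\end{aligned}\tag{3}$$

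The origin of the state $X=(z,a,y,b)$ is *exponentially stable on a set* if there are $C,\lambda>0$ such that $|X(t)|\le Ce^{-\lambda t}|X(0)|$ for all solutions starting in that set. USGES means that this holds on every bounded set with estimates in $[-\hat M,\hat M]$. For large $|z|$, the law (2) may command $|\gamma|>\pi/2$, and (1) is then read as written. Our counterexamples do not use this convention, since they stay in the following region.

### 2.1 The operating region

Let $\bar\delta=\pi_v-\arctan(T\cos 2L)\in[0,\pi_v]$, and let $\mathcal K$ be the compact set

$$|\hat\alpha_c|,|\hat\beta_c|\le\hat M,\qquad |\arctan Y|\le L,\qquad -L-\bar\delta\le\arctan Z\le L.$$

On $\mathcal K$ we have $|\mu|\le2L$ and $|\gamma|,|\theta|\le\bar\gamma$, so the spherical model is nonsingular there.

**Proposition 1.** *Under Assumptions 1–3, $\mathcal K$ is forward invariant. Every solution enters $\mathcal K$ if, in addition,*

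$$L+\pi_v+\arctan(T\sin L)<\pi/2.\tag{4}$$

**Proof.** The second equation of (1) can be written as

$$\dot z=U\sqrt{c^2+s^2\cos^2\mu}\,\sin(a-\delta-\arctan Z),\qquad \delta=\pi_v-\arctan(T\cos\mu).$$

On $\mathcal K$ we have $0\le\delta\le\bar\delta$, $|a|,|b|<L$ and $\cos\gamma>0$. Hence $\dot y$ and $\dot z$ point strictly inward on the corresponding faces, which gives invariance.

In general $|\mu|<L+\pi/2$, so $0\le\delta\le\delta_1:=\pi_v+\arctan(T\sin L)$. By (4), whenever $\arctan Z\notin(-L-\delta_1,L)$, the velocity $\dot z$ points toward this interval and is bounded away from zero. So $\arctan Z$ enters its closure and stays there. Since $\delta_1\le2\pi_v$, we then have $|\gamma|\le\bar\gamma$. The same argument now brings $\arctan Y$ into $[-L,L]$. After that $\delta\le\bar\delta$, and $\arctan Z$ enters $[-L-\bar\delta,L]$. ∎

### 2.2 Normalized error dynamics

The natural frequencies and damping ratios of the linearized loops are

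$$\omega_h=\sqrt{k_hUc},\quad \omega_v=\sqrt{k_vU},\quad \zeta_h=\frac{1}{2\Delta_h}\sqrt{\frac{Uc}{k_h}},\quad \zeta_v=\frac1{2\Delta_v}\sqrt{\frac U{k_v}}.$$

Put $p=k_hy/\omega_h$, $q=k_vz/\omega_v$ and $\Omega=\omega_v/\omega_h$. Then $Y=2\zeta_hp$ and $Z=2\zeta_vq$. In the time $\tau=\omega_ht$, the closed loop is

$$\Sigma_1:\quad q'=\Omega\,[\sin\nu-s\cos\gamma\,(1-\cos\mu)],\qquad a'=-\frac{\Omega\vartheta_vq}{\sqrt{1+Z^2}},\tag{5}$$

$$\Sigma_2:\quad p'=(\cos\nu+T\sin\nu)\sin\mu,\qquad b'=-\frac{\vartheta_hp}{\sqrt{1+Y^2}}.\tag{6}$$

The factor $\cos\nu+T\sin\nu=U_h/(Uc)$ is the return path.

Write $x=(q,a)^\top$ and $b+ip=re^{i\varphi}$. Neither $x$ nor the *weaving amplitude* $r$ involves $\Delta_h$. The plane $r=0$ is invariant, so $r(0)>0$ implies $r>0$ at all times.

**Proposition 2.** *Under Assumptions 1–3, the origin is locally exponentially stable. There are $C,\lambda>0$, independent of $\Delta_h$, such that solutions in $\mathcal K$ satisfy*

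$$|x(\tau)|\le Ce^{-\lambda(\tau-\tau_1)}|x(\tau_1)|+C\int_{\tau_1}^\tau e^{-\lambda(\tau-u)}\mu(u)^2\,du,\qquad\tau\ge\tau_1.\tag{7}$$

**Proof.** The linearization consists of two uncoupled damped oscillators, which gives local exponential stability.

Call $\Sigma_1$ with $\mu=0$ the nominal loop. It leaves the $x$-rectangle of $\mathcal K$ invariant. By (3), the function

$$V=\tfrac12q^2+1-\cos a\tag{8}$$

satisfies $V'\le-\Omega qZ\cos a/\sqrt{1+Z^2}$ along the nominal loop. LaSalle's principle gives $x\to0$. By compactness and local exponential stability, there is a time $\tau_*$ over which the nominal flow at least halves $|x|$ throughout the rectangle.

The actual vector field differs from the nominal one by at most $\Omega\mu^2/2$. By Gronwall's inequality, on an interval of length at most $\tau_*$, actual and nominal solutions with the same initial value differ by at most $C\int\mu^2$. Iterating over such intervals gives (7). ∎

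Local exponential stability extends to every compact subset of the region of attraction. By (7), exponential stability on $\mathcal K$ therefore follows once $r\to0$ for every solution in $\mathcal K$. Under (4), USGES follows as well.

## 3 Amplitude equation for the horizontal loop

In this section and the next, $\pi_v>0$ and all parameters except $\Delta_h$ are fixed. Constants do not depend on $\Delta_h$. Define

$$\ell=\frac{\zeta_v\Omega\,\sin^2\pi_v}{(\Omega^2-4)^2+16\zeta_v^2\Omega^2}>0.\tag{9}$$

We show that $r$ follows $r'=-\zeta_hr+\ell r^3$, the normal form of a subcritical Hopf bifurcation. The error bound holds over the whole vertical range of $\mathcal K$.

**Proposition 3.** *Under Assumptions 1–3, there are $r_0,C_0>0$ with the following property. If $\zeta_h\le1$ and a solution in $\mathcal K$ has $0<r\le r_0$ on $I=[\tau_1,\tau_2]$, then*

$$\left|\ln\frac{r(\tau_2)}{r(\tau_1)}-\int_I(\ell r^2-\zeta_h)\right|\le C_0\left(|x(\tau_1)|+\sup_Ir^2+\zeta_h+\int_I(r^4+\zeta_h^2)\right).\tag{10}$$

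**Proof.** Take $r_0<M-|\beta_c|$, so that $\vartheta_h=1$, and let $\epsilon=|x|+r^2+\zeta_h$. Set

$$F=\Omega\begin{bmatrix}-2\zeta_v&1\\-1&0\end{bmatrix},\qquad G=\begin{bmatrix}\Omega\\0\end{bmatrix},\qquad J=\begin{bmatrix}-2\zeta_v&1\end{bmatrix}.$$

Expanding (6) gives $b'=-p+O(r\epsilon^2)$ and $p'=b-2\zeta_hp+TbJx-b^3/6+O(r\epsilon^2)$. Together with (5), this yields $\varphi'=1+O(\epsilon)$ and

$$\begin{aligned}(\ln r)'&=-2\zeta_h\sin^2\varphi+\tfrac T2\sin2\varphi\,Jx-\tfrac16r^2\sin\varphi\cos^3\varphi+O(\epsilon^2),\\ x'&=Fx-\tfrac{sc}2Gr^2\cos^2\varphi+O(\epsilon^2).\end{aligned}$$

These bounds hold on the whole $x$-rectangle. Indeed, $\vartheta_v=1$ near $x=0$, and elsewhere $\epsilon$ is bounded below while all terms are bounded.

Since $F$ is Hurwitz, there are unique $\pi$-periodic solutions $h$ (a column) and $n$ (a row) of

$$\frac{dh}{d\varphi}=Fh-\frac{sc}2G\cos^2\varphi,\qquad \frac{dn}{d\varphi}+nF=-\frac T2\sin2\varphi\,J.$$

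Then $\xi=x-r^2h(\varphi)$ satisfies $\xi'=F\xi+O(\epsilon^2)$. The vertical loop has the transfer function

$$H(\lambda)=-J(\lambda-F)^{-1}G=1-\frac{\lambda^2}{\lambda^2+2\zeta_v\Omega\lambda+\Omega^2},$$

so $Jh=\frac{sc}4\big(1+\operatorname{Re}[H(2i)e^{2i\varphi}]\big)$. The mean of $\frac T2\sin2\varphi\,Jh$ is therefore

$$-\frac{s^2}{16}\operatorname{Im}H(2i)=\ell.\tag{11}$$

Hence there is a periodic function $f$ with

$$\frac{df}{d\varphi}=\ell-\tfrac T2\sin2\varphi\,Jh+\tfrac16\sin\varphi\cos^3\varphi.$$

For $W=\ln r+n\xi+fr^2-\frac12\zeta_h\sin2\varphi$, substitution gives

$$W'=\ell r^2-\zeta_h+O(\epsilon^2),\qquad W-\ln r=O(\epsilon).$$

Finally, $|\mu|\le3r$ and $x$ is bounded. So (7) and Young's convolution inequality give

$$\sup_I|x|\le C\Big(|x(\tau_1)|+\sup_Ir^2\Big),\qquad\int_I|x|^2\le C\Big(|x(\tau_1)|+\int_Ir^4\Big).$$

Integrating $W'$ proves (10). ∎

**Remark 1.** Equation (11) explains the sign of $\ell$. A vehicle that weaves along a climbing line loses horizontal progress each time it crosses the line, and so rises above it. The vertical loop responds by flattening the climb, which raises $U_h$. Its phase lag puts the extra speed on the outbound leg and widens the next swing.

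## 4 Self-excited weaving on inclined lines

Define the critical amplitude $r_c=\sqrt{\zeta_h/\ell}$. In the original parameters,

$$r_c^2=\frac{\Delta_v\cos\pi_v}{\Delta_h\sin^2\pi_v}\left[\Big(\frac{k_v}{k_h\cos\pi_v}-4\Big)^2+\frac{4U}{k_h\Delta_v^2\cos\pi_v}\right].\tag{12}$$

**Theorem 1 (Collapse of the region of attraction).** *Let Assumptions 1–3 hold with $\pi_v>0$, and fix any $k_h,k_v,\Delta_v>0$. There are $C_0,r_*>0$ such that, for every $\eta>0$ and all sufficiently large $\Delta_h$, solutions starting in $\mathcal K$ have the following properties.*

*(i) If $r(0)\le e^{-\eta-C_0|x(0)|}\,r_c$, the solution converges to the origin.*

*(ii) If $r(0)\ge e^{\eta+C_0|x(0)|}\,r_c$, then $r\ge r_*$ from some time on. Moreover, $y$ changes sign infinitely often and $\limsup_{t\to\infty}|y|\ge\frac14r_*\sqrt{Uc/k_h}$.*

**Proof.** Take $C_0,r_0$ from Proposition 3, and decrease $r_0$ so that $C_0r_0^2\le\ell/4$. Let $K=C_0(\max_{\mathcal K}|x|+r_0^2+1)$ and $r_*=e^{-K}r_0$. Since $\zeta_h\to0$ as $\Delta_h\to\infty$, we may assume $\zeta_h\le1$, $C_0\zeta_h\le1$ and $3e^Kr_c<r_0$.

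(i) The case $r(0)=0$ follows from (7). Otherwise, as long as $r\le e^{-\eta/2}r_c$, we have $r^2=O(\zeta_h)$. For small $\zeta_h$, (10) then gives

$$\ln\frac{r(\tau)}{r_c}\le-\eta+O(\zeta_h)-\tfrac12(1-e^{-\eta})\zeta_h\tau.$$

So $r$ never reaches $e^{-\eta/2}r_c$, and $r\to0$. By (7), $x\to0$.

(ii) We first show that $r\ge3e^Kr_c$ at some time. Suppose this fails at $\tau=0$. As long as $e^{\eta/2}r_c\le r\le3e^Kr_c$, (10) gives, for small $\zeta_h$,

$$\ln\frac{r(\tau)}{r_c}\ge\eta-O(\zeta_h)+\tfrac12(e^\eta-1)\zeta_h\tau.$$

Hence $r$ reaches the upper end of this range.

Next suppose that $3e^Kr_c\le r(\tau_1)\le r_0$. As long as $2r_c\le r\le r_0$, we have

$$\ell r^2-\zeta_h-C_0(r^4+\zeta_h^2)\ge\tfrac34\ell r^2-2\zeta_h\ge\zeta_h,$$

and (10) gives

$$r(\tau)\ge e^{-K}r(\tau_1)e^{\zeta_h(\tau-\tau_1)}\ge3r_c.\tag{13}$$

Thus $r$ cannot fall to $2r_c$, and it must reach $r_0$. Applying (13) at the start of each later excursion below $r_0$ shows that $r\ge r_*$ from then on.

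Suppose $|p|\le r_*/4$ eventually. Then $|b|\ge0.9r_*$ with a fixed sign, and $\mu$ has that sign with $0.4r_*\le|\mu|\le2L$. Since $\cos\gamma\ge\cos\bar\gamma$, (1) makes $y$ unbounded, a contradiction. This proves the bound on $\limsup|y|$.

Finally, suppose $y\ge0$ eventually, so that $b$ is nonincreasing. If $b$ becomes negative, then $\mu$ stays below a negative constant and $y\to-\infty$. Otherwise $\vartheta_h=1$ by (3), so $y$ is integrable, and $y\to0$ by Barbalat's lemma. Both conclusions are impossible. The case $y\le0$ is symmetric. ∎

**Remark 2.** For solutions with $x(0)=0$, the threshold amplitude is $(1+o(1))r_c$, which is of order $\Delta_h^{-1/2}$. The final amplitude bound $r_*$ does not depend on $\Delta_h$. In particular, let the vehicle start exactly on the path, with the correct vertical estimate and any nonzero error in $\hat\beta_c$. For every sufficiently long look-ahead distance, it weaves forever.

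**Remark 3.** These solutions satisfy all hypotheses of Theorem 1 in Coates and Fossen (2025), and $U_h\ge U\cos\bar\gamma>0$ along them. That theorem therefore needs a gain restriction. The constant-crab approximation is not the cause, since a vehicle with zero sway and heave velocities has $\alpha_c=\beta_c=0$ exactly.

## 5 USGES under a gain bound

Let $\kappa^*\approx3.04$ be the unique root in $(1/4,\infty)$ of

$$\tfrac12\ln\kappa=\frac{\pi-\arctan\sqrt{4\kappa-1}}{\sqrt{4\kappa-1}}.\tag{14}$$

This is the classical stability constant of a damped oscillator with variable stiffness (see Levin, 1961). Building a Lyapunov function from a worst-case trajectory is also a known method (Margaliot, 2006). Both apply here because the nonlinear horizontal loop, including its projection, can be transformed exactly into such an oscillator.

**Theorem 2 (Stability of the unmodified law).** *Let Assumptions 1–3 hold. Suppose that either $\pi_v=0$ or*

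$$k_h\Delta_h^2<\kappa^*\,U\cos\bar\gamma\,\cos^3L.\tag{15}$$

*Then, for all $k_v,\Delta_v>0$, the origin is exponentially stable on $\mathcal K$. If (4) also holds, it is USGES.*

**Proof.** If $\pi_v=0$, then $\Sigma_1$ is the nominal loop, so $x\to0$. On the $\omega$-limit set of a solution, $\Sigma_2$ is a copy of the nominal loop. This set therefore contains the origin, and local stability gives convergence.

Now assume (15). Put $w=\tan b-Y$, and introduce a new time $\varsigma$ by

$$\frac{d\varsigma}{dt}=\frac{U\cos\gamma\cos b}{\Delta_h\sqrt{1+Y^2}}>0.$$

On $\mathcal K$, the horizontal loop becomes

$$\frac{dY}{d\varsigma}=w,\qquad\frac{dw}{d\varsigma}=-w-QY,\qquad Q=\frac{\vartheta_hk_h\Delta_h^2}{U\cos\gamma\cos^3b}\in[0,\kappa^*).\tag{16}$$

If $Yw\ge0$, then $by\ge0$, and so $Q>0$ by (3).

Let $\Gamma$ be the arc of (16) with $Q\equiv\kappa^*$ that runs from $(1,0)$ to the first zero of $Y$. Solving this linear equation and using (14) shows that $\Gamma$ ends at $(0,-1)$. The arc is transversal to rays, since $w^2+Yw+\kappa^*Y^2>0$.

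Let $N(Y,w)$ be the even function, positively homogeneous of degree one, that equals $1$ on $\Gamma$ and on the segment from $(0,1)$ to $(1,0)$. It is continuous and positive definite. Where $Yw>0$, we have $N=|Y+w|$ and $dN/d\varsigma=-Q|Y|<0$. Where $Yw<0$, the identities $YN_Y+wN_w=N$ and $wN_Y=(w+\kappa^*Y)N_w$ give

$$\frac{dN}{d\varsigma}=\frac{(\kappa^*-Q)\,Yw\,N}{w^2+Yw+\kappa^*Y^2}<0.$$

Nonzero solutions of (16) cross both axes transversally, so $N$ decreases strictly along them. The full closed loop is autonomous on the compact set $\mathcal K$. Hence $N$ is constant on each $\omega$-limit set, and must vanish there. Thus $r\to0$, and Propositions 1 and 2 complete the proof. ∎

**Remark 4.** For $L=20^\circ$ and $\pi_v\le30^\circ$, condition (4) holds and (15) allows $k_h\Delta_h^2/U\le0.86$. The baseline ALOS tuning in Yang et al. (2026) has $k_h=0.002$, $\Delta_h=20$ m and $U\approx2$ m/s, which gives $0.4$. It is therefore covered in this range.

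## 6 The critical damping ratio

On an inclined line, small $\zeta_h$ permits weaving and large $\zeta_h$ excludes it. We now locate the transition, in the worst case over vertical tunings, when the projection bounds are small. Put

$$D=M-|\alpha_c|,\qquad\hat D=\hat M-|\alpha_c|.$$

**Theorem 3 (Critical damping).** *Fix $\pi_v\in(0,\pi/2)$ and $\eta\in(0,1)$. There is $L_0>0$, depending only on $\pi_v$ and $\eta$, such that the following holds under Assumptions 1–3 whenever $L\le L_0$ and $M-\max\{|\alpha_c|,|\beta_c|\}\ge\eta L$.*

*(i) If $\zeta_h\ge\frac{1+\eta}4\hat D\tan\pi_v$, the origin is USGES for all $k_v,\Delta_v>0$.*

*(ii) If $\zeta_h\le\frac{1-\eta}4D\tan\pi_v$, the tuning $k_v=4k_h\cos\pi_v$, $\Delta_v=\Delta_h/(\eta^2\cos^3\pi_v)$ produces a nonconstant periodic solution in $\mathcal K$. Both projections are inactive along it.*

**Proof of (i).** Take $L$ small, so that in particular (4) holds, and consider a solution in $\mathcal K$. Since $\bar\delta=O(L^2)$, the quantities $a,b,Y,Z,\nu$ are all $O(L)$. Constants in this proof depend only on $\pi_v$ and $\eta$. Let $\langle\cdot\rangle$ denote the upper limit of the time average over $[0,t]$, which is unchanged by a linear rescaling of time.

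The main step is to show that, whatever the vertical tuning,

$$\langle\nu^2\rangle\le\tfrac12\hat D^2+O(L^3).\tag{17}$$

*Step 1: two averaged identities.* In Steps 1 and 2, primes refer to the time $\omega_vt$. With $j=(1+Z^2)^{-1/2}=1+O(L^2)$, (5) reads

$$q'=j(\sin a-Z\cos a-g),\qquad a'=-j\vartheta_vq,\qquad |g|\le\bar g:=3L^2.$$

The function (8) satisfies

$$V'=j\,[-qZ\cos a-qg+(1-\vartheta_v)q\sin a].$$

By (3) and $Z=2\zeta_vq$, this gives $2\zeta_vV'\le-Z^2/4+\bar g^2$. Since $V$ is bounded along the solution,

$$\langle Z^2\rangle\le4\bar g^2,\qquad\langle|Z|\rangle\le2\bar g.\tag{18}$$

Also,

$$(q\sin a)'=j\,[\sin^2a-(Z\cos a+g)\sin a-\vartheta_vq^2\cos a]\ge a^2-q^2-L|Z|-O(L^3).$$

Averaging and using (18), we obtain

$$\langle a^2-q^2\rangle\le O(L^3).\tag{19}$$

*Step 2: the projection limits the vertical energy.* If $\vartheta_v<1$, then (3) gives $q\sin a\le-|q|\sin(\eta L)\le-\bar g|q|$. Hence, on any interval where $q\ne0$,

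$$(V+\bar g\,a\operatorname{sgn}q)'=j\,[-qZ\cos a-(qg+\bar g|q|)+(1-\vartheta_v)(q\sin a+\bar g|q|)]\le-jqZ\cos a.$$

So $V$ rises by at most $2L\bar g=6L^3$ on such an interval.

If $q\neq0$ eventually, the same inequality shows that $q^2$ is integrable. Then (19) gives $\langle a^2\rangle=O(L^3)$.

Otherwise $q$ has arbitrarily late zeros. Changing the signs of $q,a,g,\alpha_c$ if necessary, assume $\alpha_c\ge0$, so that $a\ge-\hat D$. Call a zero of $q$ *low* if $\sin a\le\bar g$ there. At a low zero, $|a|\le\hat D$ and $V\le\hat D^2/2$.

At any other zero, $q'>0$, so $q<0$ just before it. The preceding zero, if there is one, has $q'\le0$ and is therefore low. Thus every late time is separated from an earlier low zero by at most two intervals on which $q\ne0$. It follows that $V\le\hat D^2/2+12L^3$ eventually.

Since $a^2=V+\frac12(a^2-q^2)+O(L^4)$, both cases give $\langle a^2\rangle\le\hat D^2/2+O(L^3)$. Now (17) follows from $\nu^2\le a^2+2L|Z|+Z^2$ and (18).

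*Step 3: the horizontal loop.* If $\zeta_h>1/2$, then $k_h\Delta_h^2<Uc$, and Theorem 2 applies for small $L$. So let $\zeta_h\le1/2$ and $r>0$, and return to the time $\tau$. From (6),

$$p'=(1+T\nu)(b-2\zeta_hp)+O(L^2r),\qquad b'=-\vartheta_hp+O(L^2r).$$

The function $E=b^2-2\zeta_hbp+p^2$ lies between $r^2/2$ and $3r^2/2$, and

$$E'=-2\zeta_hE+2(1-\vartheta_h)p(b-\zeta_hp)+2T\nu(p-\zeta_hb)(b-2\zeta_hp)+O(L^2r^2).$$

Using (3), we get

$$\begin{aligned}(\ln E)'&\le-2\zeta_h+T\nu\sin2\varphi-\tfrac23(1-\vartheta_h)|\sin2\varphi|+O(L^2+L\zeta_h),\\ \varphi'&=1-(1-\vartheta_h)\sin^2\varphi+O(L+\zeta_h).\end{aligned}$$

The second line and the identity $\varphi'\sin^22\varphi=\varphi'/2-(\sin4\varphi)'/8$ imply

$$\sin^22\varphi\le\tfrac12-\tfrac18(\sin4\varphi)'+(1-\vartheta_h)|\sin2\varphi|+O(L+\zeta_h).$$

Insert this in the inequality $\nu\sin2\varphi\le\nu^2/(2\hat D)+\frac12\hat D\sin^22\varphi$. For $T\hat D/2\le2/3$, the two terms containing $1-\vartheta_h$ have a nonpositive sum. Averaging, and using (17) and $\hat D\ge\eta L$, we obtain

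$$\limsup_{\tau\to\infty}\frac{\ln E}{\tau}\le-2\zeta_h+\frac{T\hat D}2+O(L^2+L\zeta_h).$$

The hypothesis gives $T\hat D/2\le2\zeta_h/(1+\eta)$ and $L=O(\zeta_h)$. The right side is thus at most $\zeta_h[-2\eta/(1+\eta)+O(L)]$, which is negative for small $L$. Hence $r\to0$, and USGES follows from Propositions 1 and 2.

**Proof of (ii).** Put $\varepsilon=\zeta_h$ and $\sigma=\eta^2c^2/2$. The stated tuning gives $\Omega=2$ and $\zeta_v=\sigma\varepsilon$. Consider (5)–(6) with $\vartheta_h=\vartheta_v=1$, and substitute

$$b+ip=\varepsilon\rho e^{i\varphi},\qquad a+iq=-\frac{4i\varepsilon}{T}\,ve^{2i\varphi},\qquad\rho>0,\quad v\in\mathbb C.$$

Let $A=\operatorname{Im}(ve^{2i\varphi})$ and $B=\operatorname{Re}(ve^{2i\varphi})$. On compact sets of $(\rho,v)$, with smooth remainders,

$$\begin{aligned}\varphi'&=1+\varepsilon(4A\cos^2\varphi-\sin2\varphi)+O(\varepsilon^2),\\ \rho'&=2\varepsilon\rho\,(A\sin2\varphi-\sin^2\varphi)+O(\varepsilon^2),\\ v'&=\varepsilon e^{-2i\varphi}\big(\tfrac14s^2\rho^2\cos^2\varphi-4\sigma B\big)-2i(\varphi'-1)v+O(\varepsilon^2).\end{aligned}$$

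With $\varphi$ as the independent variable, the averaged system is

$$\frac{d\rho}{d\varphi}=\varepsilon\rho(\operatorname{Re}v-1),\qquad \frac{dv}{d\varphi}=\varepsilon\Big(\frac{s^2\rho^2}{16}-2\sigma v-2iv\operatorname{Im}v\Big).\tag{20}$$

It has the equilibrium $\rho=4\eta/T$, $v=1$. In the coordinates $(\rho,\operatorname{Re}v,\operatorname{Im}v)$, the Jacobian there is $\varepsilon$ times

$$\begin{bmatrix}0&\rho&0\\ s^2\rho/8&-2\sigma&0\\0&0&-2\sigma-2\end{bmatrix}.$$

The upper block has determinant $-4\sigma<0$, so the equilibrium is hyperbolic.

By the averaging theorem (Guckenheimer and Holmes, 1983, Theorem 4.1.1), for all small $\varepsilon$ the unaveraged system has a $2\pi$-periodic solution within $O(\varepsilon)$ of this equilibrium. The system depends only on $\varepsilon,\pi_v,\eta$, and $\varepsilon\le TL/4$, so a small $L_0$ suffices. Along this solution,

$$|a|\le\frac{4\varepsilon}T(1+O(\varepsilon))<D,\qquad |b|\le\frac{4\eta\varepsilon}T(1+O(\varepsilon))<\eta L,\qquad Y,Z=O(\varepsilon^2).$$

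It therefore lies in $\mathcal K$ and has $|\hat\alpha_c|,|\hat\beta_c|<M$, so it solves the system with projection. ∎

**Remark 5.** Let $M\to0$ and $\hat M/M\to1$, with $\max\{|\alpha_c|,|\beta_c|\}/M$ bounded away from $1$. Then $\hat D/D\to1$, and $\eta$ may be taken arbitrarily small. Let $\zeta_h^*$ be the supremum of the damping ratios for which some vertical tuning destroys USGES. Theorem 3 gives

$$\zeta_h^*=\big(\tfrac14+o(1)\big)\,(M-|\alpha_c|)\tan\pi_v.\tag{21}$$

**Remark 6.** In a conservative spring pendulum, the two resonant modes exchange energy. In (20), each amplitude feeds the other, as in the 2:1 resonance with indefinite energy of Cherry (1925). This is why no external forcing is needed.

## 7 Conclusions

On an inclined line, the horizontal and vertical ALOS loops form a feedback interconnection. Even at constant speed and with perfect autopilots, weak horizontal damping lets small errors grow into permanent weaving. Under Assumptions 1–3, the unmodified law is USGES on level lines for all gains, and on inclined lines under (4) and (15). For small projection bounds with a thin boundary layer, (21) gives the damping needed against all vertical tunings.

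The exact threshold for large projection bounds remains open. We have not treated time-varying speed, curved paths or autopilot dynamics.
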